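# Generalized Implicit FTRL with Hints in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the regret theorem of generalized implicit Follow-The-Regularized-Leader (FTRL) of Chen & Orabona (2023) by letting the algorithm reweight its past Fenchel-Young inequalities. The new theorem contains the original one. It charges stability only on a subset of the rounds, after subtracting hints that can be chosen in hindsight. This breaks the linear dependence of implicit updates on the temporal variability $V_T$. For linear prediction with convex Lipschitz losses on the Euclidean ball, we obtain regret $O(1+V_T^{3/4})$, independent of the dimension $d$ and of the horizon $T$, with amortized cost linear in $d$. For losses of rank $r$ the rate is $r^{1/4}V_T^{3/4}$, times a factor $O(\log^{1/4}T)$ that appears only for comparators near the boundary. A lower bound shows that both exponents are optimal.

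## 1. Introduction

In online convex optimization, a learner picks a point $x_t$ in a set $V\subseteq\mathbb R^d$, observes a convex loss $\ell_t$, and is charged $\ell_t(x_t)$. Its performance against a comparator $u\in V$ is measured by

$$\mathrm{Regret}_T(u)\triangleq\sum_{t=1}^T\ell_t(x_t)-\sum_{t=1}^T\ell_t(u).$$

Most algorithms use only a subgradient of each loss, while implicit algorithms use the loss itself. Chen & Orabona (2023) unified the two approaches for FTRL. Their main theorem bounds the regret by a regularization term plus one stability term per round, for arbitrary surrogate gradients. The gain that they quantify depends on the temporal variability

$$V_T\triangleq\sum_{t=2}^T\max_{x\in V}\ \big(\ell_t(x)-\ell_{t-1}(x)\big).$$

For Lipschitz losses, their regret is $O(\min\{1+V_T,\sqrt T\})$ at the cost of one proximal step per round. This improves on the worst-case rate only when $V_T=o(\sqrt T)$.

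In this paper, we prove a more general theorem (Theorem 3.1) that leads to polynomially smaller regret. The main application is linear prediction, for example with the hinge or absolute loss, where implicit updates are cheap. There we replace $V_T$ by $V_T^{3/4}$, so the worst-case rate is improved whenever $V_T=o(T^{2/3})$. We also treat losses of rank $r$, meaning that each loss depends on $r$ linear features, which may change in every round. Table 1 summarizes the rates.

**Table 1.** Regret, up to constants, for 1-Lipschitz convex losses on the unit ball with $V_T\le v$ and $v\ge1$. Every entry is capped at $\min\{v,\sqrt T\}$. Here $\Lambda\le2$ for $\|u\|\le 1/2$, and $\Lambda=O(\log 2T)$ always.

| Result | Losses | Regret |
|---|---|---|
| Campolongo & Orabona (2020); Chen & Orabona (2023) | any | $v$ |
| Sakaue (2026), plus the averaging step of Section 3 | any | $d^{1/4}\sqrt v$ |
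| Theorem 4.2 | rank 1 | $v^{3/4}$ |
| Theorem 5.4 | rank $r$ | $\min\{d,rv\Lambda\}^{1/4}\sqrt v$ |
| Theorem 6.1 (lower bound) | rank $r$ | $\min\{d,rv\}^{1/4}\sqrt v$ |

**Related Work.** The $O(1+V_T)$ bound for implicit updates is due to Campolongo & Orabona (2020). Their matching lower bound does not restrict the Lipschitz constant, so it does not conflict with our results. Optimistic algorithms (Chiang et al., 2012; Rakhlin & Sridharan, 2013) also subtract hints from the gradients, but each hint must be available before the loss is revealed. Their gradient-variation measure can be linear in $T$ for non-smooth losses even when $V_T\le1$.

Revising past dual variables goes back to Shalev-Shwartz & Singer (2007). Keeping the linearization error at the comparator is also a known device (Joulani et al., 2017; Zhao et al., 2026).

The closest technique is the curvature revocation of Gupta et al. (2026), as extended to FTRL by Sakaue (2026) to prove small-loss bounds. Our retirement rule is a dual form of their mechanism, and we owe them the idea that a retired term repays the stability of the round that created it. Combined with our averaging step, Theorem 2 of Sakaue (2026) already gives $d^{1/4}\sqrt v$, so we do not claim that rate as new. It does not improve on $v$ when $d\ge v^2$. Our contributions are the hindsight inequality for general regularizers and surrogates, the dimension-free rates and their optimality, and the linear-time algorithm.

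## 2. Definitions and Basic Tools

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $[a]_+=\max(a,0)$. The letter $C$ denotes a universal constant that may change between occurrences. The Fenchel conjugate of $f$ is $f^\star(\theta)=\sup_x\langle\theta,x\rangle-f(x)$. For a regularizer $\psi$, we set $\psi_V^\star(\theta)=\sup_{x\in V}\langle\theta,x\rangle-\psi(x)$.

We use the following standard facts (see Orabona, 2019).

- The Fenchel-Young inequality $f(x)+f^\star(\theta)\ge\langle\theta,x\rangle$ is an equality exactly when $\theta\in\partial f(x)$.
- If $\psi_V^\star$ is differentiable, any maximizer in its definition equals $\nabla\psi_V^\star(\theta)$.
- If $V$ is closed and convex and $\psi=\frac\lambda2\|\cdot\|^2$, then $\psi_V^\star$ is $\frac1\lambda$-smooth.

We also need the matrix AdaGrad inequality, where $\dagger$ denotes the pseudo-inverse.

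**Lemma 2.1** (Duchi et al., 2011, Lemma 10). *Let $w_1,\dots,w_N\in\mathbb R^d$ and $Y_t=(\sum_{\tau\le t}w_\tau w_\tau^\top)^{1/2}$. Then $\sum_{t=1}^N\langle w_t,Y_t^\dagger w_t\rangle\le2\operatorname{tr}Y_N$.*

## 3. Generalized Implicit FTRL with Hints in Hindsight

Given a point $y_t\in V$ and a surrogate gradient $z_t$ with $\ell_t^\star(z_t)<\infty$, define

$$f_t(x)\triangleq\ell_t(y_t)+\ell_t^\star(z_t)-\langle z_t,x\rangle,\qquad s_t(u)\triangleq\ell_t(u)+\ell_t^\star(z_t)-\langle z_t,u\rangle\ge0 .$$

Then $f_t(u)=\ell_t(y_t)-\ell_t(u)+s_t(u)$, so the affine function $f_t$ bounds the regret of $y_t$ in round $t$. Generalized implicit FTRL adds these functions with unit weights. We let the weights move in $[1-\alpha,1+\alpha]$ during later rounds.

To do so, we split the rounds into consecutive blocks. When a block $I_i$ is closed, it creates an *anchor*

$$\xi_i\triangleq\frac\alpha2\sum_{\tau\in I_i}\varepsilon_\tau f_\tau,\qquad\varepsilon_\tau\in\{-1,1\}.$$

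This is an affine function, and we denote its gradient by $q_i$. Each anchor has a *debt* $\sigma_i\ge0$ and a weight $b_i\in[-2,2]$. It is *live* until it is *retired*, after which its weight never changes. With $i$ ranging over all anchors created so far, including retired ones, define

$$A_t(x;b)\triangleq\sum_{\tau<t}f_\tau(x)-\sum_ib_i\xi_i(x),\qquad \Phi_t(b)\triangleq\max_{x\in V}\big[A_t(x;b)-\psi_t(x)\big]+2\sum_i\sigma_ib_i^2 .$$

For a set $L$ of live anchors, $\mathrm{Refit}(\Phi,L)$ minimizes $\Phi$ over $(b_i)_{i\in L}\in[-2,2]^L$ with the other weights fixed. It then retires every $i\in L$ with $|b_i|\ge1$.

> **Algorithm 1.** Generalized Implicit FTRL with Anchors
>
> **Require:** $\alpha\in[0,1]$, regularizers $\psi_t:V\to\mathbb R$, a point $\hat x_1\in V$.
>
> For $t=1,\dots,T$:
>
> 1. Pick a set $L_t$ of live anchors and run $\mathrm{Refit}(\Phi_t,L_t)$. Repeat this step until a call retires no anchor.
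> 2. Let $y_t\in\arg\max_{x\in V}A_t(x;b)-\psi_t(x)$. Output $x_t=\dfrac{(1-\alpha)y_t+2\alpha\hat x_t}{1+\alpha}$.
> 3. Receive $\ell_t$. Choose $z_t$ and $\hat x_{t+1}\in\arg\min_V\ell_t$.
> 4. Run $\mathrm{Refit}(\Phi_{t+1},L_t)$ and set $\kappa_t=\Phi_{t+1}(b^{\rm after})-\Phi_t(b^{\rm before})$.
> 5. Optionally, close the current block $I_i$ and create its anchor, with $b_i=0$ and $\sigma_i=\sum_{\tau\in I_i}[\kappa_\tau]_+$.
>
> If $\alpha=0$, no anchors are created and the points $\hat x_t$ are not needed.

From now on, $L_t$ is the last set picked in step 1, and $\theta_t$ is the gradient of $A_t(\cdot\,;b)$ in step 2. We write $A_{T+1}$ and $\theta_{T+1}$ for the function and gradient with the final weights, and $F_{T+1}=\psi_{T+1}-\langle\theta_{T+1},\cdot\rangle$. The stability of round $t$ with hint $h$ is

$$\gamma_t(h)\triangleq\psi^\star_{t+1,V}(\theta_t-z_t+h)-\psi^\star_{t,V}(\theta_t)-\langle h,y_t\rangle+\ell_t(y_t)+\ell_t^\star(z_t).$$

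Let $S$ be the set of rounds that, at the end of the run, are not in the block of a retired anchor. We call hints $(h_t)_{t\in S}$ *admissible* if

$$h_t=\sum_{i\in L_t}c_{t,i}q_i,\qquad\text{where}\quad\sum_{t\in S:\ i\in L_t}c_{t,i}^2\le\frac14\quad\text{for every anchor } i .$$

The coefficients may depend on the entire run. The algorithm never computes them.

**Theorem 3.1.** *Let $V$ be closed and non-empty, and assume that the maxima defining the $\Phi_t$ are attained. If $\alpha>0$, assume also that $V$ and the losses are convex, that the losses attain their minima on $V$, and that each $\psi^\star_{t,V}$ is differentiable on $\mathbb R^d$. Define*

$$\Gamma_T\triangleq\min\Big\{\sum_{t=1}^T\gamma_t(0),\ \ 2\inf_{(h_t)\text{ admissible}}\sum_{t\in S}[\gamma_t(h_t)]_+\Big\},\qquad E_T\triangleq\sum_{t=1}^T\big(\ell_t(\hat x_t)-\min_V\ell_t\big).$$

*Then, for any choices in Algorithm 1 and any $u\in V$,*

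$$\begin{aligned}(1+\alpha)\,\mathrm{Regret}_T(u)\le{}&\psi_{T+1}(u)-\min_V\psi_1+\Gamma_T+2\alpha E_T\\&+\min_VF_{T+1}-F_{T+1}(u)-(1-\alpha)\sum_{t=1}^Ts_t(u),\end{aligned}$$

*where the term $2\alpha E_T$ is absent if $\alpha=0$.*

*Proof.* The claim follows from the two inequalities

$$(1+\alpha)\,\mathrm{Regret}_T(u)\le A_{T+1}(u)+2\alpha E_T-(1-\alpha)\sum_ts_t(u),\tag{1}$$

$$A_{T+1}(u)\le\psi_{T+1}(u)-\min_V\psi_1+\Gamma_T+\min_VF_{T+1}-F_{T+1}(u).\tag{2}$$

For $\alpha=0$, (1) is an identity. Otherwise, let $\bar\ell_t=\ell_t-\min_V\ell_t$, so that $|f_t(u)|\le\bar\ell_t(y_t)+\bar\ell_t(u)+s_t(u)$. The blocks are disjoint and $|b_i|\le2$, hence

$$A_{T+1}(u)\ge\sum_t\big(f_t(u)-\alpha|f_t(u)|\big)\ge\sum_t\big((1-\alpha)\bar\ell_t(y_t)-(1+\alpha)\bar\ell_t(u)+(1-\alpha)s_t(u)\big).$$

By convexity, $(1+\alpha)\bar\ell_t(x_t)\le(1-\alpha)\bar\ell_t(y_t)+2\alpha\bar\ell_t(\hat x_t)$. This proves (1).

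For (2), we first bound $\kappa_t$. After step 1, every $i\in L_t$ has $|b_i|<1$. The partial derivative of $\Phi_t$ in $b_i$ therefore vanishes, that is, $\xi_i(y_t)=4\sigma_ib_i$. Take $c\in[-1,1]^{L_t}$ and $h=\sum_ic_iq_i$. The weights $b-c$ are feasible in step 4, and

$$\sum_ic_i\xi_i(x)=\sum_ic_i\xi_i(y_t)+\langle h,x-y_t\rangle.$$

Thus,

$$\begin{aligned}\kappa_t\le\Phi_{t+1}(b-c)-\Phi_t(b)&=\gamma_t(h)+\sum_{i\in L_t}\big(c_i\xi_i(y_t)-4\sigma_ib_ic_i+2\sigma_ic_i^2\big)\\&=\gamma_t(h)+2\sum_{i\in L_t}\sigma_ic_i^2 .\end{aligned}\tag{3}$$

Let $X=\sum_{t\in S}[\kappa_t]_+$ and $X'=\sum_{t\notin S}[\kappa_t]_+$. The quantity $X'$ is the total debt of the retired anchors, all of which have $b_i^2\ge1$. The potential starts at $-\min_V\psi_1$, and steps 1 and 5 do not increase it. Therefore,

$$\max_V\,(A_{T+1}-\psi_{T+1})\le\Phi_{T+1}(b)-2X'\le-\min_V\psi_1+\sum_t\kappa_t-2X'.$$

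The left-hand side equals $A_{T+1}(u)-\psi_{T+1}(u)+F_{T+1}(u)-\min_VF_{T+1}$. So, it remains to show that $\sum_t\kappa_t-2X'\le\Gamma_T$.

Taking $c=0$ in (3) gives the first term of the minimum. For the second, sum (3) over $t\in S$ with admissible hints:

$$X\le\sum_{t\in S}[\gamma_t(h_t)]_++\frac12\sum_i\sigma_i\le\sum_{t\in S}[\gamma_t(h_t)]_++\frac{X+X'}2 .$$

Hence $\sum_t\kappa_t-2X'\le X-X'\le2\sum_{t\in S}[\gamma_t(h_t)]_+$. ∎

### 3.1. Comparison with Generalized Implicit FTRL

For $\alpha=0$, Algorithm 1 is generalized implicit FTRL. Following Chen & Orabona (2023), let $g_t\in\partial\ell_t(x_t)$, $H_t(z)=\psi^\star_{t+1,V}(\theta_t-z)+\ell_t^\star(z)$, and $\delta_t=H_t(g_t)-H_t(z_t)$. Then

$$\gamma_t(0)=\psi^\star_{t+1,V}(\theta_t-g_t)-\psi^\star_{t,V}(\theta_t)+\langle x_t,g_t\rangle-\delta_t .$$

Dropping the terms $s_t(u)$ gives the first bound of their Theorem 3.1. Their second bound follows because $\psi_{t+1}\ge\psi_t$ implies $\psi^\star_{t+1,V}\le\psi^\star_{t,V}$.

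For $\alpha>0$, the price of the hints is only a fraction $2\alpha$ of the temporal variability, since

$$E_T=\sum_{t=1}^T\big(\ell_t(\hat x_t)-\ell_t(\hat x_{t+1})\big)\le\ell_1(\hat x_1)-\ell_T(\hat x_{T+1})+V_T .\tag{4}$$

A better choice of a fixed stepsize would not remove the linear dependence on $V_T$. Consider exact implicit updates on $[-1,1]$ with $\psi_t(x)=\frac\lambda2x^2$, and let $T\ge2$ and $v\le\sqrt T$.

- If $\lambda>\sqrt T$, the losses $\ell_t(x)=x$ have $V_T=0$ and cause regret at least $\sqrt T/4$.
- If $\lambda\le\sqrt T$, take $\ell_t(x)=|x-(-1)^t\epsilon|-\epsilon$ with $\epsilon=\frac v{2T}$. Then $V_T\le v$ and $x_{t+1}=(-1)^t\epsilon$, so the regret against $0$ is $(T-1)\epsilon\ge v/4$.

## 4. Temporal Variability Bound for Linear Prediction

In the rest of the paper, $V=\mathbb B$ and the losses $\ell_t:\mathbb R^d\to\mathbb R$ are convex and 1-Lipschitz. Other radii and Lipschitz constants follow by rescaling. We normalize $\ell_t(0)=0$. This changes neither the regret nor the quantity $\ell_1(x_1)-\ell_T(x_{T+1})+V_T$ in the earlier bounds, and it makes every term of $V_T$ non-negative.

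A loss has *rank at most $r$* if it depends on $x$ only through the projection of $x$ on a subspace $U_t$ of dimension at most $r$. Its subgradients then lie in $U_t$. The learner does not know $U_t$ when it picks $x_t$. Linear prediction is the case $r=1$.

We first assume that a number $v\ge\max\{1,V_T\}$ is known. Corollary 5.5 removes this assumption. We use $\hat x_1=0$, a fixed regularizer $\psi$, and $z_t=g_t\in\partial\ell_t(y_t)$. Then $E_T\le2v$ by (4), and

$$\gamma_t(h)=\psi_V^\star(\theta_t-e)-\psi_V^\star(\theta_t)+\langle e,y_t\rangle\ge0,\qquad e=g_t-h .\tag{5}$$

We want to show that small variability forces the features to turn slowly. This is false without qualification: a loss can be steep only on a thin cap of the ball, and such a cap can be moved almost for free. Moreover, $V_T$ counts only increases of the losses. The next lemma deals with both issues.

For $\ell=\phi(\langle a,\cdot\rangle)$ with $\|a\|=1$, let

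$$J(\ell)=\frac1{2\pi}\int_{-\pi}^\pi\phi(\cos\omega)\,d\omega.$$

This is the mean of $\ell$ on any great circle through $a$. For rank-one losses $\tilde\ell$ and $\ell$, define

$$D(\tilde\ell,\ell)\triangleq\max_{\mathbb B}(\ell-\tilde\ell)+J(\tilde\ell)-J(\ell).$$

**Lemma 4.1.** *Let $\ell=\phi(\langle a,\cdot\rangle)$ and $\tilde\ell=\tilde\phi(\langle\tilde a,\cdot\rangle)$ be convex, where $a$ and $\tilde a$ are unit vectors at angle $\rho\in[0,\pi/2]$. Then $D(\tilde\ell,\ell)\ge0$. Moreover, suppose that $\phi$ has a subgradient $\mu>0$ at a point $p\le1$, and let $\vartheta=\arccos[p]_+$. Then*

$$\mu\,\vartheta\min(\rho,\vartheta)^2\le4000\,D(\tilde\ell,\ell).$$

*Proof.* We may assume $d\ge2$ by adding a dummy coordinate. Parametrize a great circle by its angle as $w_\omega$, with $w_0=a$ and $w_\rho=\tilde a$. The function

$$\Delta(\omega)=\max_{\mathbb B}(\ell-\tilde\ell)+\tilde\ell(w_\omega)-\ell(w_\omega)$$

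is non-negative and has mean $D=D(\tilde\ell,\ell)$. This proves the first claim. For the second, note that $\phi$ has slope at least $\mu$ on $[\cos\vartheta,1]$.

Suppose that $\rho\le\vartheta/4$. By symmetry, $\tilde\ell(w_{\omega+2\rho})=\tilde\ell(w_{-\omega})$. So, for $\omega\in[0,\vartheta/2]$,

$$\Delta(\omega+2\rho)=\Delta(-\omega)+\phi(\cos\omega)-\phi(\cos(\omega+2\rho))\ge2\mu\sin(\omega+\rho)\sin\rho\ge\frac8{\pi^2}\mu\omega\rho .$$

Integrating gives $2\pi D\ge\mu\rho\vartheta^2/\pi^2$, which implies the claim.

Suppose instead that $\rho>\vartheta/4$. For $\omega\in[0,\vartheta/4]$, we have $\cos(\rho+\omega)\le\cos\rho\le\cos(\rho-\omega)$. Convexity of $\tilde\phi$ then gives $\tilde\ell(w_0)\le\max\{\tilde\ell(w_\omega),\tilde\ell(w_{-\omega})\}$. Hence,

$$\Delta(\omega)+\Delta(-\omega)\ge\Delta(0)+\phi(1)-\phi(\cos\omega)\ge\mu\omega^2/3 .$$

Integrating gives $2\pi D\ge\mu\vartheta^3/576$, which again implies the claim. ∎

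The factor $\vartheta$ in the lemma calls for a regularizer whose stability vanishes at the boundary. We instantiate Algorithm 1 as follows.

- Set $\alpha=v^{-1/4}$, $\lambda=4v^{3/4}$, and $\psi(x)=\lambda\big(1-\sqrt{1-\|x\|^2}\big)$.
- Close a block $I_i$ as soon as $W_i\triangleq\sum_{\tau\in I_i}\|g_\tau\|$ reaches $n\triangleq32/\alpha^2$.
- Choose $\varepsilon_\tau$ so that $\varepsilon_\tau g_\tau$ has a non-negative inner product with the first non-zero subgradient of its block.
- Let $L_t$ contain only the newest live anchor, if there is one.

**Theorem 4.2.** *For losses of rank one with $V_T\le v$, this algorithm guarantees*

$$\mathrm{Regret}_T(u)\le C\,v^{3/4}\qquad\text{for all }u\in\mathbb B .$$

*It uses $O(dT)$ arithmetic operations, $T$ subgradients, and $O(T)$ one-dimensional convex minimizations.*

*Proof.* We have $\psi_V^\star(\theta)=\sqrt{\lambda^2+\|\theta\|^2}-\lambda$. With $N=\sqrt{\lambda^2+\|\theta_t\|^2}$, it follows that $y_t=\theta_t/N$ and $1/N=\sqrt{1-\|y_t\|^2}/\lambda$. Also,

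$$\lambda^2+\|\theta_t-e\|^2=(N-\langle e,y_t\rangle)^2+\|e\|^2-\langle e,y_t\rangle^2 .$$

If $\|e\|\le2$, then $N-\langle e,y_t\rangle\ge N/2$. By (5) and the concavity of the square root,

$$\gamma_t(g_t-e)\le\frac{\sqrt{1-\|y_t\|^2}}\lambda\big(\|e\|^2-\langle e,y_t\rangle^2\big).\tag{6}$$

Let $S_1,S_2,\dots$ be the blocks that form $S$, in order of time, including the unfinished block if there is one. In each of them the norms $\|g_t\|$ sum to at most $n+1$. We take $h_t=0$ on $S_1$, which costs at most $(n+1)/\lambda$ in total. We also take $h_t=0$ when $g_t=0$, which costs nothing.

Now let $t\in S_l$ with $l\ge2$ and $g_t\ne0$. The anchor of $S_{l-1}$ is never retired. Hence $L_t=\{i\}$, where $I_i$ is either $S_{l-1}$ or a block between $S_{l-1}$ and $S_l$. Set

$$\mu=\|g_t\|,\qquad a=g_t/\mu,\qquad p=\langle a,y_t\rangle,\qquad\vartheta=\arccos[p]_+,$$

so that $1-\|y_t\|^2\le1-p^2\le\vartheta^2$. Let $\rho$ be the largest angle between the line spanned by $a$ and a line spanned by a non-zero $g_\tau$ with $\tau\in I_i$.

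*Case 1: $\rho>\vartheta/4$.* Take $h_t=0$. Then (6) gives $\gamma_t(h_t)\le\mu^2\vartheta^3/\lambda$.

*Case 2: $\rho\le\vartheta/4$.* For each non-zero $g_\tau$ in the block, let $a_\tau=\pm g_\tau/\|g_\tau\|$ be the unit vector within angle $\rho$ of $a$. These vectors have positive pairwise inner products, because $\rho\le\pi/8$. Our choice of signs therefore gives $q_i=\pm\frac\alpha2\sum_\tau\|g_\tau\|a_\tau$. Take

$$h_t=\frac\mu{W_i}\sum_\tau\|g_\tau\|a_\tau=c_{t,i}q_i,\qquad|c_{t,i}|=\frac{2\mu}{\alpha W_i}.$$

Then $\|g_t-h_t\|\le\mu\rho$, and (6) gives $\gamma_t(h_t)\le\mu^2\vartheta\rho^2/\lambda$.

These hints are admissible. Indeed, each anchor is used by at most one block $S_l$, so

$$\sum_tc_{t,i}^2\le\frac{4(n+1)}{\alpha^2n^2}\le\frac14.$$

In both cases, $\gamma_t(h_t)\le16\mu^2\vartheta\min(\rho,\vartheta)^2/\lambda$. Apply Lemma 4.1 to the round $\tau$ that attains $\rho$. Since $D$ is non-negative and satisfies the triangle inequality,

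$$\gamma_t(h_t)\le\frac{C\|g_t\|}\lambda D(\ell_\tau,\ell_t)\le\frac{C\|g_t\|}\lambda\sum_{j=\min S_{l-1}+1}^{\max S_l}D(\ell_{j-1},\ell_j).$$

Each index $j$ appears in this range for at most two values of $l$. Moreover, $0\le J(\ell_t)\le1$ by Jensen's inequality and the Lipschitz condition. So,

$$\sum_{j=2}^TD(\ell_{j-1},\ell_j)=V_T+J(\ell_1)-J(\ell_T)\le2v .$$

We conclude that $\Gamma_T\le Cnv/\lambda$. By (2),

$$\max_{\mathbb B}A_{T+1}+2\alpha E_T\le\lambda+\frac{Cv}{\alpha^2\lambda}+4\alpha v\le Cv^{3/4},\tag{7}$$

and (1) gives the regret bound.

For the cost, maintain the affine function $A_t$ and the signed sum of the open block, and keep the live anchors on a stack. Each Refit then takes $O(d)$ operations and one scalar minimization. There are at most $3T$ calls, since step 1 is repeated only after a retirement. Finding $\hat x_{t+1}$ is also a scalar problem. ∎

## 5. Going Beyond Linear Prediction

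For general losses we close a block in every round, with $\varepsilon_t=1$, and let $L_t$ contain all live anchors. We use $\psi=\frac\lambda2\|\cdot\|^2$. Since the hints are chosen in hindsight, it is enough to prove that good ones exist.

**Lemma 5.1.** *Let $g_tg_t^\top\preceq\Sigma$ for $t=1,\dots,N$, and let $\beta\in(0,1]$. There are coefficients with $\sum_{t>i}c_{t,i}^2\le1$ for every $i$ such that*

$$\sum_{t=1}^N\Big\|g_t-\beta\sum_{i<t}c_{t,i}g_i\Big\|^2\le\frac{16\operatorname{tr}\Sigma}{\beta^2}.$$

*Proof.* By the minimax theorem, the minimum of the square root of the left-hand side equals

$$\max_{\sum_t\|w_t\|^2\le1}\ \sum_t\big(\langle w_t,g_t\rangle-\beta n_t\big),\qquad n_t=\Big(\sum_{\tau>t}\langle w_\tau,g_t\rangle^2\Big)^{1/2}.$$

Write $g_t=\Sigma^{1/2}\tilde g_t$ with $\|\tilde g_t\|\le1$, and define

$$\tilde w_t=\Sigma^{1/2}w_t,\qquad Y_t=\Big(\sum_{\tau\ge t}\tilde w_\tau\tilde w_\tau^\top\Big)^{1/2},\qquad k_t=\langle\tilde w_t,Y_t^\dagger\tilde w_t\rangle,\qquad m_t=|\langle w_t,g_t\rangle|.$$

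The vector $\tilde w_t$ is in the range of $Y_t$, so the Cauchy-Schwarz inequality gives

$$m_t^2\le k_t\langle\tilde g_t,Y_t\tilde g_t\rangle\le k_t\|Y_t\tilde g_t\|=k_t\sqrt{m_t^2+n_t^2}.$$

If $m_t>\beta n_t$, this implies $m_t\le2k_t/\beta$. Hence $m_t-\beta n_t\le2k_t/\beta$ in all cases.

Lemma 2.1, applied backward in time, gives $\sum_tk_t\le2\operatorname{tr}Y_1$. Finally, $\operatorname{tr}Y_1$ is the nuclear norm of $\Sigma^{1/2}[w_1,\dots,w_N]$. This is at most the product of the Frobenius norms of the two factors, hence at most $\sqrt{\operatorname{tr}\Sigma}$. ∎

**Corollary 5.2.** *Let $\alpha\in(0,1]$ and $\lambda>0$. For losses of any rank, any $u\in\mathbb B$, and any $\Sigma$ with $g_tg_t^\top\preceq\Sigma$ for all $t$,*

$$(1+\alpha)\,\mathrm{Regret}_T(u)\le\frac\lambda2+\frac{256\operatorname{tr}\Sigma}{\alpha^2\lambda}+4\alpha v-(1-\alpha)\sum_{t=1}^Ts_t(u).$$

*Proof.* If $i\in S$, the anchor of round $i$ belongs to $L_t$ for all $t>i$, and $q_i=-\frac\alpha2g_i$. So, Lemma 5.1 applied to $(g_t)_{t\in S}$ with $\beta=\alpha/4$ produces admissible hints. By (5) and smoothness, $\gamma_t(h)\le\|g_t-h\|^2/(2\lambda)$. The claim follows from Theorem 3.1. ∎

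The matrix $\Sigma$ may depend on the comparator, and the next lemma uses this freedom. Fix a comparator radius $R\in(0,1]$ and let

$$\Lambda\triangleq1+\Big\lceil\log_2\min\Big\{T,\frac1{1-R}\Big\}\Big\rceil,\qquad\text{with }1/0=\infty .$$

**Lemma 5.3.** *Let the losses have rank at most $r$, and let $\|u\|\le R$. There is a matrix $\Sigma$ with $g_tg_t^\top\preceq\Sigma$ for all $t$ and*

$$\operatorname{tr}\Sigma\le C\,rv\Lambda+48\sum_{t=1}^Ts_t(u).$$

*Proof.* In this proof only, shift the losses so that $\ell_t(u)=0$. The sums $\nu_t=\sum_{j=2}^t\max_{\mathbb B}(\ell_j-\ell_{j-1})$ are then non-decreasing, and $\nu_T\le v+2\le3v$.

First, we show that affine minorants can be moved backward in time:

> (∗) Let $\tau\le t$, and let $m$ be affine with $m\le\ell_t$ on $\mathbb B$. Then some tangent $m'$ of $\ell_\tau$ satisfies $m\le m'+\nu_t-\nu_\tau$ on $\mathbb B$.

To see this, let $x^*$ minimize $\ell_\tau-m$ on $\mathbb B$. By first-order optimality, there is a tangent $m'$ of $\ell_\tau$ at $x^*$ such that $x^*$ also minimizes $m'-m$ on $\mathbb B$. The minimum value is at least $\ell_\tau(x^*)-\ell_t(x^*)\ge\nu_\tau-\nu_t$, which proves (∗). Note that $\nabla m'\in U_\tau\cap\mathbb B$.

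Next, for each level $k\ge0$, partition the rounds into classes according to the value of $\lfloor2^k\nu_t\rfloor$. These partitions are nested. Let $Q$ be the orthogonal projector on $u^\perp$. Let $\Pi_k$ be the projector on the span of the subspaces $QU_\tau$, where $\tau$ ranges over the first rounds of the classes of level $k+1$. Counting classes gives $\operatorname{tr}\Pi_k\le7rv2^k$.

Fix $t$ and write $s=s_t(u)$. Let $\tau_k$ be the first round of the level-$k$ class of $t$, and let $K$ be the smallest $k\ge0$ with $2^{-k}\le s+1/T$. Start from the tangent

$$m_{K+1}(x)=\ell_t(y_t)+\langle g_t,x-y_t\rangle,$$

which satisfies $m_{K+1}(u)=-s$. Repeated use of (∗) gives tangents $m_k$ of $\ell_{\tau_k}$, for $k=K,\dots,0$, with $m_{k+1}\le m_k+2^{-k}$ on $\mathbb B$. Setting $e_k=\nabla m_{k+1}-\nabla m_k$, we have $g_t=\nabla m_0+\sum_{k=0}^Ke_k$. Maximizing $m_{k+1}-m_k$ over $\mathbb B$ shows that

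$$\|e_k\|-\langle e_k,x\rangle\le2^{-k}+m_k(x)-m_{k+1}(x)\qquad\text{for every }x .\tag{8}$$

We use (8) at two points. At $x=0$ it telescopes. Since $m_0(0)\le1$ and $m_{K+1}(0)\ge-3$, we get $\sum_k\|e_k\|\le6$. At $x=u$, we have $m_k(u)\le0$ and $m_{k+1}(u)\ge-s-2^{-k}$, so

$$\|e_k\|-\langle e_k,u\rangle\le2^{1-k}+s .\tag{9}$$

Every vector $e$ satisfies $\|Qe\|^2\le\|e\|^2-\langle e,u\rangle^2\le2\|e\|(\|e\|-\langle e,u\rangle)$. Also, $s<2^{-k}$ for $k<K$, and $\|e_K\|\le2$. Hence,

$$\|Qe_k\|^2\le6\cdot2^{-k}\|e_k\|\quad(k<K),\qquad\|Qe_K\|^2\le12s+8/T .$$

Let $k_0=\Lambda-1$ and $\eta_k=\min\{1,2^{(k_0-k)/2}\}$, so that $\sum_{k\ge0}\eta_k\le4\Lambda$. If $k_0<k<K$, then $K\le\lceil\log_2T\rceil$ forces $2^{k_0}\ge1/(1-R)$, and (9) gives $\|e_k\|\le3\eta_k^2$. Therefore,

$$\sum_{k<K}\frac{2^k}{\eta_k}\|Qe_k\|^2\le6\sum_{k<K}\frac{\|e_k\|}{\eta_k}\le6\Big(6+3\sum_{j\ge1}2^{-j/2}\Big)\le84 .\tag{10}$$

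Denote by $\bar e_t$ the vector $Qe_K$ of round $t$. The vector $Q\nabla m_0$ lies in the range of $\Pi_0$, and for $k<K$ the vector $Qe_k$ lies in the range of $\Pi_k$. So, for every $w$,

$$|\langle g_t,w\rangle|\le\|(I-Q)w\|+\|\Pi_0w\|+\sum_{k<K}\|Qe_k\|\,\|\Pi_kw\|+|\langle\bar e_t,w\rangle| .$$

By (10) and the Cauchy-Schwarz inequality, $g_tg_t^\top\preceq\Sigma$ for all $t$, where

$$\Sigma=4\Big(I-Q+\Pi_0+84\sum_{k\ge0}\eta_k2^{-k}\Pi_k+\sum_{t=1}^T\bar e_t\bar e_t^\top\Big).$$

Taking the trace, and using $\operatorname{tr}(I-Q)\le1$, completes the proof. ∎

**Theorem 5.4.** *Given $r$, $v$, $R$, and $T$, Algorithm 1 can be tuned so that, for all losses of rank at most $r$ with $V_T\le v$ and all $\|u\|\le R$,*

$$\mathrm{Regret}_T(u)\le C\min\big\{v,\ \min\{d,rv\Lambda\}^{1/4}\sqrt v\big\}.$$

*Proof.* Let $M=\min\{d,rv\Lambda\}$. If $M^{1/4}>\sqrt v/2$, take $\alpha=1$. Then $x_t=\hat x_t$, and the regret is at most $E_T\le2v\le4M^{1/4}\sqrt v$.

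Otherwise, take $\alpha=M^{1/4}/\sqrt v\le1/2$ and $\lambda=2^{15}\alpha v$. Then $M/(\alpha^2\lambda)\le\alpha v$. If $M=d$, apply Corollary 5.2 with $\Sigma=I$. If $M=rv\Lambda$, apply it with the matrix of Lemma 5.3. In this second case $\alpha^3v=M^{3/4}/\sqrt v\ge1$, so

$$\frac{256\cdot48}{\alpha^2\lambda}\le\frac12\le1-\alpha,$$

and the total coefficient of $\sum_ts_t(u)$ is non-positive. In both cases the regret is at most $C\alpha v=CM^{1/4}\sqrt v$, and $\alpha v\le v$. ∎

A doubling scheme removes the need to know $V_T$ and retains the worst-case guarantee. The proof is in Appendix A.

**Corollary 5.5.** *Let $v=1+V_T$. For losses of rank one, there is an algorithm that knows neither $V_T$ nor $T$, has the cost stated in Theorem 4.2, and guarantees for all $u\in\mathbb B$*

$$\mathrm{Regret}_T(u)\le C\min\Big\{v^{3/4},\ 1+\sqrt{\textstyle\sum_{t=1}^T\|g_t\|^2}\Big\}.$$

*For losses of rank at most $r$ and $\|u\|\le R$, an algorithm that knows $r$, $R$, and $T$ achieves the same bound with $v^{3/4}$ replaced by the rate of Theorem 5.4.*

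In this setting, Corollary 4.3 of Chen & Orabona (2023) has the same form, with $v$ in place of $v^{3/4}$.

## 6. Lower Bound

We now show that these rates are optimal. The construction hides the usual random-sign losses under a non-smooth function that changes rarely.

**Theorem 6.1.** *Let $d,r,T\ge1$ be integers and let $v\ge1$. For every learner on $\mathbb B$, possibly randomized, there are convex 1-Lipschitz losses of rank at most $r$, with $\ell_t(0)=0$ and $V_T\le v$, and a comparator with $\|u\|\le1/2$, such that*

$$\mathbb E[\mathrm{Regret}_T(u)]\ge\frac1{15}\min\big\{v,\ \min\{d,rv\}^{1/4}\sqrt v,\ \sqrt T\big\}.$$

*Proof.* Set

$$m=\lfloor\min\{d,rv,v^2,T\}\rfloor,\qquad n=\lfloor\min\{v/\sqrt m,\ T/m\}\rfloor\ge1,\qquad\epsilon=\frac1{2\sqrt m}.$$

Split the first $m$ coordinates into $\lceil m/r\rceil$ consecutive groups of size at most $r$. For $t\le mn$, let $i_t=\lceil t/n\rceil$ and let the $\zeta_t$ be independent uniform signs. For $t>mn$, let $i_t=m$ and $\zeta_t=0$. Let $N_t(x)$ be the maximum of $|x_j|$ over the group of $i_t$, and define

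$$\ell_t(x)=\tfrac13\max\{\zeta_tx_{i_t},\ N_t(x)-2\epsilon\}.$$

These losses are convex and 1-Lipschitz, have rank at most $r$, and vanish at $0$.

We have $N_t-2\epsilon\le3\ell_t\le N_t$. So, a change of loss within a group adds at most $2\epsilon/3$ to $V_T$, and there are at most $mn$ such changes. A change of group adds at most $2/3$, and there are at most $m/r\le v$ of them. Hence $V_T\le n\sqrt m/3+2v/3\le v$.

The learner's point is independent of $\zeta_t$, so its expected loss in each round is non-negative. Let $u_i=-\epsilon\operatorname{sign}(\sum_{t:i_t=i}\zeta_t)$ for $i\le m$, and $u_i=0$ otherwise. Then $\|u\|\le1/2$ and $3\ell_t(u)=\zeta_tu_{i_t}$. By Khintchine's inequality, a sum of $n$ independent signs has expected absolute value at least $\sqrt{n/2}$. Thus,

$$\mathbb E[\mathrm{Regret}_T(u)]\ge\frac{m\epsilon}3\sqrt{\frac n2}=\frac{\sqrt{mn}}{6\sqrt2}.$$

If $m=T$, then $mn=T$. Otherwise, $m\ge\frac12\min\{d,rv,v^2\}$ and $mn\ge\frac12\min\{v\sqrt m,T\}$. In both cases the stated bound holds on average over the signs, and therefore for some fixed choice of them. ∎

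In particular, for $d\ge v$, the minimax regret of linear prediction on the ball is $\Theta(\min\{v^{3/4},\sqrt T\})$. For comparators of norm at most $1/2$, our upper and lower bounds match up to constants for all $d$, $r$, $v$, and $T$.

## 7. Conclusion and Future Work

Reweighting past Fenchel-Young inequalities lets generalized implicit FTRL use hints chosen in hindsight. For linear prediction on the Euclidean ball, this reduces the dependence on the temporal variability from $V_T$ to the optimal dimension-free rate $V_T^{3/4}$, with amortized cost still linear in $d$.

Some questions remain open. For $r\ge2$ and comparators near the boundary, our bounds differ by a factor $O(\log^{1/4}T)$. The algorithm for $r\ge2$ optimizes over all live anchors, so it is more expensive than a proximal step. The algorithm for $r=1$ stores one vector per live anchor, and we do not know whether $O(d)$ memory suffices for the same regret.

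## References

- Campolongo, N. and Orabona, F. Temporal variability in implicit online learning. *NeurIPS*, 2020.
- Chen, K. and Orabona, F. Generalized implicit Follow-The-Regularized-Leader. *ICML*, 2023.
- Chiang, C.-K., Yang, T., Lee, C.-J., Mahdavi, M., Lu, C.-J., Jin, R., and Zhu, S. Online optimization with gradual variations. *COLT*, 2012.
- Duchi, J., Hazan, E., and Singer, Y. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.
- Gupta et al., 2026. Work on metric-update revocation for online inverse linear optimization, as described in Sakaue (2026).
- Joulani, P., György, A., and Szepesvári, C. A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds. *ALT*, 2017.
- Orabona, F. A modern introduction to online learning. arXiv:1912.13213, 2019.
- Rakhlin, A. and Sridharan, K. Online learning with predictable sequences. *COLT*, 2013.
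- Sakaue, S. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
- Shalev-Shwartz, S. and Singer, Y. A primal-dual perspective of online learning algorithms. *Machine Learning*, 69, 2007.
- Zhao, Y., Jacobsen, A., Cesa-Bianchi, N., and Zhao, P. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.

## A. Proof of Corollary 5.5

*Proof.* Let $B(v)\ge1$ be the bound of Theorem 4.2 or Theorem 5.4, as appropriate. In both cases,

$$\sqrt2\,B(v)\le B(2v)\le2B(v).$$

Each algorithm can compute a quantity $Z_t$ that bounds its regret so far against all allowed comparators, and that is at most $B(v)$ while the variability so far is at most $v$. For rank one, (1) and (7) show that we can take

$$Z_t=\frac{A_{t+1}(0)+\|\nabla A_{t+1}\|+2\alpha E_t}{1+\alpha},$$

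with the weights at the end of round $t$. This costs $O(d)$ operations. For general rank, we take $Z_t=\max_{\|u\|\le R}\mathrm{Regret}_t(u)$, which is a convex program.

Proceed in phases $j=0,1,\dots$, with $N_j=B(2^j)$. Each phase consists of two runs started from scratch.

1. Run Algorithm 1 with $\alpha=0$, $z_t=g_t$, and $\psi=\frac{N_j}2\|\cdot\|^2$, until the sum of $\|g_t\|^2$ in this run exceeds $N_j^2$. By Theorem 3.1, the regret of this run is at most $N_j/2+(N_j^2+1)/(2N_j)\le2N_j$.
2. Run the algorithm tuned for variability $2^j$, until $Z_t>N_j$. One round adds at most $2$ to the regret, so the regret of this run is at most $N_j+2$.

Let $j$ be the last phase. The $N_j$ grow geometrically, so the total regret is at most $CN_j$. If $j=0$, this is a constant. Otherwise, both runs of phase $j-1$ were completed. The first shows that $N_{j-1}^2<\sum_t\|g_t\|^2$. The second shows that $2^{j-1}<V_T$, because the variability of any interval is at most $V_T$. Hence,

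$$N_j\le2N_{j-1}\le2\min\Big\{B(1+V_T),\ \sqrt{\textstyle\sum_t\|g_t\|^2}\Big\}.\qquad∎$$
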